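# Minimax Regret of Joint Spectral Clustering and Feature-based Electricity Pricing

Claude

*Autonomous unpublished manuscript*

We study the model of Keskin, Li, and Sunar, in which a utility prices electricity for $N$ customers over $T$ periods. Unknown clusters are determined by features that vary over time, over customers, or both. Those authors obtain average regret of order $1/\sqrt{N\wedge T}$ and argue that this is optimal. We determine the optimal rate when the clusters are sign patterns of boundedly many population Laplacian eigenfunctions. We assume bounded features, fixed sparsity, and explicit versions of the eigen-gap, margin, and concavity conditions that their proofs use. Up to a logarithmic factor, the best rate valid in every dimension is
$$\frac{1}{\sqrt{NT}}+\frac{1}{T^{2/3}}.$$
The lower bound comes from a construction that hides $T^{1/3}$ independent labels in one eigenfunction. If the time-varying features have dimension $(\log T)^a$, then, up to subpolynomial factors, the exponent $2/3$ becomes $1$ for $a\le1$ and $2a/(3a-1)$ for $a>1$. The policy attaining these rates is not claimed to be computationally efficient.

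*Key words:* spectral clustering, dynamic pricing, minimax regret, high-dimensional features, exponential weights.

## 1. Introduction

### 1.1. Overview and Practical Motivations

Smart meters let a utility post an hourly price to each household and see the response. Keskin, Li, and Sunar (2025), hereafter KLS, model this problem with three types of features:

- *time-heterogeneous* features, such as weather;
- *user-heterogeneous* features, such as house size;
- *fully heterogeneous* features, such as equipment failures.

Their policy applies spectral clustering to the features and then fits a consumption model in each cluster. Their Theorem 2 bounds its average regret by order $1/\sqrt{N\wedge T}$, with a logarithmic factor that includes the dimension. (We refer throughout to their version of December 11, 2021.)

KLS argue that no policy does better, by applying the $1/\sqrt n$ lower bound of Keskin and Zeevi (2014) with $n=T$ and $n=N$. However, the utility sees $NT$ consumption values whatever the feature type, so that bound gives only $1/\sqrt{NT}$. When $N=T$, this leaves a gap between $T^{-1/2}$ and $T^{-1}$. We show that in high dimension the answer lies strictly inside this gap.

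### 1.2. Motivation for Learning Cluster Boundaries from Consumption

An informal count explains the exponent $2/3$. The utility can learn the cluster of a weather pattern in two ways. It can estimate the feature distribution, which determines the clusters. It can also wait until the pattern occurs and read the meters.

Consider $m$ dissimilar weather patterns at which the relevant eigenfunction has size $\zeta$. The margin condition lets them have total probability of order $\zeta$. If $T\zeta/m\lesssim1$, a pattern is typically new when it occurs, so past readings do not help. Changing the cluster of one pattern requires a change of order $m\zeta^2$ in the feature distribution, measured by Kullback–Leibler divergence. This goes unnoticed if $Tm\zeta^2\lesssim1$. Both conditions hold when $m=T^{1/3}$ and $\zeta=T^{-2/3}$.

### 1.3. Main Contributions

All results are under Assumptions 1 and 2 of §2, with the sparsity and the number of eigenfunctions fixed. The rates below are for the linear margin condition that underlies the analysis of KLS. Section 5 also covers stronger margin conditions.

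**1.3.1. A lower bound that additional customers cannot remove.** If the number $d_1$ of time-heterogeneous features is at least a fixed positive power of $T$, every policy has worst-case average regret of order at least $T^{-2/3}$. This holds for every $N$, with two clusters and known consumption parameters.

**1.3.2. A matching policy.** We give a policy with average regret $O\big(\log(dNT)\,[(NT)^{-1/2}+T^{-2/3}]\big)$ in every total dimension $d$. Thus the $1/\sqrt N$ term of KLS can be removed, and their $1/\sqrt T$ term can be improved when $N$ is large. Their rate is, however, a lower bound for a seller who knows the consumption parameters and prices from features alone.

**1.3.3. The dependence on dimension.** Table 1 gives the optimal exponent for each growth rate of $d_1$. The dimensions of the other two feature types enter only through a logarithm.

**Table 1. Minimax average regret up to $T^{o(1)}$ factors, when $\log(dNT)=T^{o(1)}$**

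| Time-heterogeneous dimension | Minimax average regret |
|---|---|
| $d_1\le\log T$ | $(NT)^{-1/2}+T^{-1}$ |
| $d_1=(\log T)^a$, $a>1$ | $(NT)^{-1/2}+T^{-2a/(3a-1)}$ |
| $d_1\ge T^{\epsilon}$, fixed $\epsilon>0$ | $(NT)^{-1/2}+T^{-2/3}$ |

### 1.4. Related Literature

The closest work is KLS. Square-root lower bounds for pricing are due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014), and our $(NT)^{-1/2}$ lower bound uses their argument. Ban and Keskin (2021) treat sparse features, and Chai et al. (2024) obtain dimension-free regret for linear demand over long horizons. Miao et al. (2019) cluster products by their demand. These models have no cluster boundary in feature space.

The convergence of spectral clustering is studied by von Luxburg et al. (2008) and Rosasco et al. (2010). Our Proposition 1 adapts the operator method of the latter. Lee and Wasserman (2008) estimate signs of eigenfunctions under a low-noise condition in the style of Mammen and Tsybakov (1999). García Trillos et al. (2025) derive minimax rates for Laplace–Beltrami eigenpairs. These works use unlabeled data.

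The joint value of labeled and unlabeled data is studied by Rigollet (2007), Göpfert et al. (2019), and Ţifrea et al. (2023). We know of no earlier minimax rate for learning spectral clusters when their labels can also be observed.

Our policy combines several known tools:

- random price perturbations (Nambiar et al. 2019);
- one-point gradient estimates (Flaxman et al. 2005);
- exponential weights on a quadratic surrogate (van Erven and Koolen 2016);
- Gaussian randomization of linear classifiers (Langford and Shawe-Taylor 2002), centered at a pilot estimate (Ambroladze et al. 2006).

Our lower bound applies the hypercube method of Assouad (1983) to a new family of distributions.

Section 2 states the model, §3 collects spectral preliminaries, and §4 gives the policy. Section 5 contains the main results, §6 an extension, and §7 concluding remarks. Proofs are in the appendices.

## 2. Problem Formulation

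### 2.1. Basic Model Elements

A seller serves $N\ge1$ customers for $T\ge2$ periods. Before pricing in period $t$, it sees $X_{i,t}=(X_{t,1},X_{i,2},X_{i,t,3})$ for each customer $i$. The vectors $X_{t,1}$, $X_{i,2}$, and $X_{i,t,3}$ are mutually independent over all indices. Those of type $b\in\{1,2,3\}$ have an unknown law $P_b$ on the Euclidean ball of radius $x_{\max}$ in $\mathbb R^{d_b}$, where $d_b\ge1$. Put $d=d_1+d_2+d_3$ and $\ell=\log(dNT)$.

At a price $p_{i,t}\in\mathcal P=[p_{\min},p_{\max}]\subset(0,\infty)$, consumption is
$$D_{i,t}=g(\gamma+\beta p_{i,t}+\alpha^{\mathsf T}X_{i,t})+\varepsilon_{i,t},\qquad(\gamma,\beta,\alpha)=\theta_{\mathcal C(X_{i,t})}.$$
The cluster map $\mathcal C$ and the parameter vectors are unknown. The known function $g$ is twice continuously differentiable, with $g'>0$. The parameters lie in
$$\Theta=\Theta_0\times\{\alpha:\|\alpha\|_0\le\bar s,\ \|\alpha\|_\infty\le\bar\alpha\},$$
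where $\Theta_0\subset\mathbb R^2$ is a compact rectangle with nonempty interior.

Given all features, all earlier shocks, and the seller's randomization through period $t$, the shocks satisfy
$$\mathbb E\exp\Big(\sum_i\lambda_i\varepsilon_{i,t}\Big)\le\exp\big(\sigma_0^2\|\lambda\|^2/2\big)\quad\text{whenever }\|\lambda\|_\infty\le\eta_0,\tag{1}$$
where $\sigma_0,\eta_0>0$. In particular, they have conditional mean zero.

The expected profit is $\mathcal R(p;\theta,x)=p\,g(\gamma+\beta p+\alpha^{\mathsf T}x)$. Its maximizer over $\mathcal P$ is $p^*(\theta,x)$.

**ASSUMPTION 1.** There are $\mu,\delta>0$ such that, for all $\theta\in\Theta$ and all feature vectors $x$, we have $\partial_p^2\mathcal R\le-\mu$ on $\mathcal P$ and $p^*(\theta,x)\in\mathcal P_0:=[p_{\min}+\delta,p_{\max}-\delta]$.

We measure features in units of the kernel bandwidth, so similarity is $\psi(x,y)=\exp(-\|x-y\|^2)$. For a law $P$, define
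$$\deg(x)=\int\psi(x,y)\,dP(y),\qquad Jf(x)=\int\frac{\psi(x,y)f(y)}{\sqrt{\deg(x)\deg(y)}}\,dP(y).$$
The population normalized Laplacian is $I-J$. For $P=P_b$, let $1=\rho_{b,1}\ge\rho_{b,2}\ge\cdots\ge0$ be the eigenvalues of $J$, padded with zeros. Let $f_{b,j}$ be corresponding unit eigenfunctions in $L^2(P_b)$.

**ASSUMPTION 2.** There is an unknown, possibly empty, set of *active* pairs $(b,j)$, with $2\le j\le\bar K$, such that:

(a) $\mathcal C(x_1,x_2,x_3)$ is a function of the signs of $f_{b,j}(x_b)$ over the active pairs;

(b) $\min\{\rho_{b,j-1}-\rho_{b,j},\ \rho_{b,j}-\rho_{b,j+1}\}\ge\lambda_0$ for every active pair;

(c) $P_b(|f_{b,j}|\le z)\le(Lz)^\kappa$ for every active pair and every $z>0$.

We fix $\bar K\ge2$, $x_{\max}\ge2$, $0<\lambda_0\le1/10$, $L\ge10$, and a *margin exponent* $\kappa\in[1,2]$. Set
$$\nu=\frac{2\kappa}{2+\kappa}.$$
The base case $\kappa=1$ has $\nu=2/3$.

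**REMARK 1.** KLS do not list these conditions in this form, but their proofs use them.

- Their Appendix B identifies the true clusters with thresholded population eigenfunctions. We use threshold zero, and treat other thresholds in §6.
- Their Proposition 4 expresses the resulting constants through the eigen-gap and $\max\psi/\min\psi$.
- Their step (B.17) converts a uniform error $z$ into a misclassified fraction of order $z$. This is the role of (c) with $\kappa=1$.
- Their (C.14) divides by $\partial_p^2\mathcal R$ at every feasible price.

### 2.2. Admissible Policies and Performance Metric

A policy $\pi$ chooses the prices of period $t$, possibly at random, from the features through period $t$ and the earlier prices and consumption. It may depend on $N$, $T$, the dimensions, and the constants above. Its *average regret* is
$$\Delta^\pi=\frac1{NT}\,\mathbb E\sum_{i,t}\big[\mathcal R_{i,t}(p^*_{i,t})-\mathcal R_{i,t}(p_{i,t})\big],$$
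where $\mathcal R_{i,t}=\mathcal R(\cdot\,;\theta_{\mathcal C(X_{i,t})},X_{i,t})$ has maximizer $p^*_{i,t}$. The *minimax average regret* is $\Delta^*=\inf_\pi\sup\Delta^\pi$, with the supremum over all instances in §2.1.

The positive constants $c,C,K_1,K_2,\dots$ may depend on the fixed quantities in §2.1. They never depend on $N$, $T$, the dimensions, or the integer $k$ introduced below. The values of $c$ and $C$ may change from line to line.

## 3. Preliminaries on Spectral Scores

Fix a feature type and omit $b$. Let $\mathcal H$ be the Hilbert space of square-summable sequences indexed by multi-indices $\iota$, and define
$$\Phi(x)=\Big(e^{-\|x\|^2}\sqrt{2^{|\iota|}/\iota!}\;x^\iota\Big)_\iota\in\mathcal H.$$
Then $\langle\Phi(x),\Phi(y)\rangle=\psi(x,y)$. For $v\in\mathcal H$, write $v(x)=\langle v,\Phi(x)\rangle$, so that $|v(x)|\le\|v\|$.

Let $\Pi_k$ project onto the coordinates with $|\iota|\ge k$. Then
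$$\|\Pi_k\Phi(x)\|^2=e^{-2\|x\|^2}\sum_{j\ge k}\frac{(2\|x\|^2)^j}{j!}\le\tau_k:=\frac{(2x_{\max}^2)^k}{k!}.\tag{2}$$
For type 1, the number of coordinates with $|\iota|<k$ is $M_k=\binom{d_1+k-1}{d_1}$. Note that $M_0=0$ and $\tau_0=1$.

Define the operator
$$A=\int\frac{\Phi(x)\otimes\Phi(x)}{\deg(x)}\,dP(x).$$
If $S:\mathcal H\to L^2(P)$ sends $v$ to $v(\cdot)/\sqrt{\deg}$, then $A=S^*S$ and $J=SS^*$. Hence $A$ and $J$ have the same nonzero eigenvalues, and their unit eigenvectors are related by $f_j=v_j/\sqrt{\rho_j\deg}$.

We call $F_j=Av_j$ the $j$th *score*. As a function, $F_j=\sqrt{\rho_j^3\deg}\,f_j$, so it has the sign of $f_j$. We have $\deg\ge\exp(-4x_{\max}^2)$, and $\rho_j\ge\lambda_0$ for an active pair. Therefore every active score satisfies
$$P(|F_j|\le z)\le\min\{1,(Cz)^\kappa\}\le Cz.\tag{3}$$

Replacing $P$ by an empirical law gives $\hat A$, $\hat v_j$, and $\hat F_j=\hat A\hat v_j$. This is ordinary normalized spectral clustering, extended to points outside the sample.

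## 4. Boundary-Correcting Clustering and Pricing Policy

The policy is built from *learners*. A learner has a set of experts, a prior $Q_0$ on that set, a perturbation size $\sigma\in(0,\delta]$, and a bound $\bar n$ on the number of customers it serves per period. Expert $e$ recommends a price $q_{i,t}(e)\in\mathcal P_0$ that depends only on observed features.

In period $t$, the learner computes the mean recommendation $\bar q_{i,t}$ under its current distribution on experts. It charges
$$p_{i,t}=\bar q_{i,t}+\sigma\xi_{i,t},$$
where the $\xi_{i,t}$ are independent uniform signs. It then reweights each expert by $\exp(\eta S_t(e))$ and normalizes. Here
$$S_t(e)=\sum_{i\text{ served}}\Big[\frac{\xi_{i,t}p_{i,t}D_{i,t}}{\sigma}\big(q_{i,t}(e)-\bar q_{i,t}\big)-\frac\mu4\big(q_{i,t}(e)-\bar q_{i,t}\big)^2\Big],$$
and $\eta=c_1/(\bar n+\sigma^{-2})$.

Let $\Theta^\circ\subset\Theta$ be a $1/(NT)$-net of $\Theta$ in the $\ell_1$-norm, of size at most $(d+1)^{\bar s}(CNT)^{\bar s+2}$. A *table* is a map from sign patterns in $\{\pm1\}^{3(\bar K-1)}$ to $\Theta^\circ$. The logarithm of the number of tables is at most $C\ell$. The constants $c_1,K_1,K_2$ are fixed in the appendices.

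**Policy $\hat\pi(k)$, for an integer $k\ge0$.** Charge $p_{\min}$ in period 1. For $n=1,2,4,\ldots$ below $T$, run the following steps afresh on the *epoch* of periods $n+1,\dots,2n\wedge T$.

**Step 1: Estimation of the scores.** Compute $\hat F_{b,j}$ for $2\le j\le\bar K$ from the first $n$ periods. The sample sizes are $n_1=n$, $n_2=N$, and $n_3=Nn$.

**Step 2: Flagging.** The *items* of types 1, 2, and 3 are the periods, the customers, and the customer–period pairs of the epoch. Process them in order of appearance. Score $(b,j)$ flags a type-$b$ item with feature $x$ if
$$|\hat F_{b,j}(x)|\le K_1\sqrt{\ell/n_b},$$
unless it has already flagged $\lceil K_2\sqrt{n_b\ell}\,\rceil$ items in this epoch.

**Step 3: Pricing.** Charge $p_{\min}$ if the pair $(i,t)$ is flagged, or if both $i$ and $t$ are flagged. Send every other pair to one of the following learners.

(a) If neither $i$ nor $t$ is flagged, use the *pooled learner*. Its experts are the tables, with the uniform prior. A table reads the signs of the estimated scores at $X_{i,t}$, looks up a parameter $\theta$, and recommends $p^*(\theta,X_{i,t})$. Take $\bar n=N$ and $\sigma^2=\delta^2/\sqrt{Nn}$.

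(b) If only $i$ is flagged, use a *personal learner* for customer $i$. It has the same experts and prior, with $\bar n=1$ and $\sigma^2=\delta^2\min\{1,\sqrt{\ell/n}\}$.

(c) If only $t$ is flagged, use the *boundary learner*, with $\bar n=N$ and $\sigma^2=\delta^2/N$. An expert is a table together with real numbers $W_{j,\iota}$. It acts as in (a), with each $\hat F_{1,j}(x)$ replaced by
$$\hat F_{1,j}(x)+\sum_\iota W_{j,\iota}\Phi_\iota(x).$$
Under the prior, the table is uniform and the $W_{j,\iota}$ are independent centered normal variables. Their variance is $1$ for $|\iota|<k$ and $\zeta_n^2/\tau_k$ for $|\iota|\ge k$, where $\zeta_n=(\tau_k/n)^{2/(2+\kappa)}$. For each $x$, the series converges almost surely.

## 5. Theoretical Analysis

We first bound the error of Step 1.

**PROPOSITION 1.** (SCORE ESTIMATION ERROR) *Let $F$ be an active score and $\hat F$ its estimate from $n$ observations. For each $k\ge0$, with probability at least $1-4e^{-\ell}$ there is a sign $\varsigma$ such that*
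$$\|\hat F-\varsigma F\|\le K_1\sqrt{\ell/n},\qquad\|\Pi_k(\hat F-\varsigma F)\|\le K_1\sqrt{\tau_k\ell/n}.$$

A bound in the norm of $\mathcal H$ says more than a uniform bound. It also limits the number of independent directions in which the estimated boundary can be substantially wrong.

### 5.1. Upper Bound on Regret

**PROPOSITION 2.** (REGRET OF A LEARNER) *Condition on all features, and suppose that they determine the prior $Q_0$ and the set $\mathcal I$ of pairs that a learner serves. For every distribution $Q$ on experts, the learner's expected total regret is at most*
$$K_3\Big[(\bar n+\sigma^{-2})\,\mathrm{KL}(Q\|Q_0)+\sigma^2|\mathcal I|+\sum_{(i,t)\in\mathcal I}\int\big(q_{i,t}(e)-p^*_{i,t}\big)^2dQ(e)\Big].$$

Proposition 2 requires no separation between the consumption models of different clusters. Applying it to the three kinds of learners gives the following guarantee.

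**THEOREM 1.** (UPPER BOUND ON REGRET) *Under Assumptions 1 and 2, for every $k\ge0$,*
$$\Delta^{\hat\pi(k)}\le K_4\,\ell\left[\frac1{\sqrt{NT}}+\frac{(1+M_k)\log T}{T}+\Big(\frac{\tau_k}{T}\Big)^{\nu}\right].$$

Theorem 1 has no $1/\sqrt N$ term. About $\sqrt N$ customers are flagged, but each returns every period and can be priced individually at a total cost of about $\sqrt T$. A flagged period must be priced before any of its consumption is seen.

### 5.2. Lower Bound on Regret

The next result supplies the hard instances.

**PROPOSITION 3.** (HIDING LABELS IN AN EIGENFUNCTION) *There are absolute constants $c_*,C_*>0$ with the following property. Let $k,r\ge1$ be integers with $kr\le d_1$. Put $m=r^k$ and $\Lambda=(4k)^k$, and let $0<\zeta\le c_*/(m\Lambda)$. Then there are laws $P_\omega$, for $\omega\in\{\pm1\}^m$, with a common finite support in the ball of radius 2 in $\mathbb R^{d_1}$, and support points $y_1,\dots,y_m$, such that:*

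*(a) the second eigenpair of $P_\omega$, with eigenfunction $f_\omega$, satisfies Assumption 2(b) and (c);*

*(b) $f_\omega(y_j)$ has sign $\omega_j$, and its sign at every other support point does not depend on $\omega$;*

*(c) $\zeta^\kappa/(25m)\le P_\omega(y_j)\le3\zeta^\kappa/m$ for all $j$;*

*(d) $\mathrm{KL}(P_\omega\|P_{\omega'})\le C_*m\Lambda^2\zeta^2$ whenever $\omega$ and $\omega'$ differ in one coordinate.*

The labels cannot be assigned freely, because the feature law determines them through an eigenvalue problem. The proof therefore chooses the eigenfunction first and then solves exactly for a law that produces it.

**REMARK 2.** The atoms can be replaced by small balls. The laws then have densities, and each cluster has a positive definite covariance matrix, as KLS require. See Appendix C.

**THEOREM 2.** (LOWER BOUND ON REGRET) *For the class defined by Assumptions 1 and 2, and every $k\ge1$,*
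$$\Delta^*\ge K_5\left[\frac1{\sqrt{NT}}+\frac1T+8^{-k}\min\left\{\frac{(d_1/k)^k}{T},\ \Big(\frac{k^{-k}}{T}\Big)^{\nu}\right\}\right].$$
*The last term remains a lower bound with two clusters whose consumption parameters are known.*

The same family shows in what sense the rate of KLS is a barrier.

**PROPOSITION 4.** (PRICING FROM FEATURES ALONE) *Suppose that the seller is told all consumption parameters and all features, past and future, but may not use observed consumption. Its worst-case average regret over the same class is at least $K_6(N\wedge T)^{-\kappa/2}$.*

For $\kappa=1$, better unsupervised clustering therefore cannot improve on $1/\sqrt{N\wedge T}$, even with perfect parameter estimates.

### 5.3. Connection between Dimension and Regret

Optimizing Theorems 1 and 2 over $k$ gives our main result.

**THEOREM 3.** (MINIMAX AVERAGE REGRET) *Consider the class defined by Assumptions 1 and 2.*

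*(a) Let $\kappa<2$ and $\epsilon>0$. There is $c_\epsilon>0$ such that, whenever $d_1\ge T^\epsilon$,*
$$c_\epsilon\Big(\frac1{\sqrt{NT}}+T^{-\nu}\Big)\le\Delta^*\le K_7\,\ell\,\Big(\frac1{\sqrt{NT}}+T^{-\nu}\Big).$$
*The upper bound holds for every $d_1$.*

*(b) Let $T\to\infty$ with $\ell=T^{o(1)}$ and $\log d_1/\log\log T\to a\in[0,\infty]$. Then*
$$\Delta^*=T^{o(1)}\Big(\frac1{\sqrt{NT}}+T^{-\chi}\Big),\qquad\chi=\begin{cases}1,&a\le1,\\[2pt]\dfrac{a\nu}{a-1+\nu},&1<a<\infty,\\[6pt]\nu,&a=\infty.\end{cases}$$

Setting $\kappa=1$ gives Table 1. In that case, with high-dimensional weather features, additional customers improve the minimax rate until $N$ is about $T^{1/3}$, and not beyond.

A margin exponent above 2 implies the condition with $\kappa=2$. The first two terms of Theorem 2 are proved with a single cluster. Hence every $\kappa\ge2$ gives the rate $(NT)^{-1/2}+T^{-1}$ in every dimension, up to logarithmic factors.

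## 6. Extension to Nonzero Thresholds

The analysis of KLS permits eigenfunctions to be thresholded at any level. Our upper bound does too.

**THEOREM 4.** (UPPER BOUND WITH A GENERAL THRESHOLD) *Suppose that Assumptions 1 and 2 hold with $f_{b,j}-\vartheta$ in place of $f_{b,j}$, for a known constant $\vartheta$. Then a modification of $\hat\pi(k)$ satisfies the bound in Theorem 1, with a constant that also depends on $\vartheta$.*

## 7. Concluding Remarks

Under Assumptions 1 and 2, only the time-heterogeneous features make clustering polynomially more costly than pricing a single known cluster. Their cost is determined by their dimension and the margin exponent, and it does not decrease with the number of customers.

These results concern statistical limits. Our policy integrates over large sets of experts, and we have not given an efficient implementation. Its constant grows exponentially in $\bar K$. We have also not treated margin exponents below 1, or population clusters defined by $k$-means rounding of the eigenfunctions.

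## Appendix A: Proof of Proposition 1

We use a standard perturbation bound of Davis–Kahan type, proved at the end of this appendix.

**LEMMA 1.** *Let $A,\hat A$ be compact positive semidefinite operators with $j$th unit eigenvectors $v,\hat v$. Suppose that the $j$th eigenvalue $\rho$ of $A$ is simple and at distance at least $\lambda$ from the rest of the spectrum. Then $\|\hat v-\varsigma v\|\le3\|\hat A-A\|/\lambda$ for some sign $\varsigma$.*

Let $P_n$ be the empirical law. For a Hilbert-space-valued function $Z$ with $\|Z\|\le\bar z$, we have $\mathbb E\|(P_n-P)Z\|\le\bar z/\sqrt n$. McDiarmid's inequality then gives
$$\|(P_n-P)Z\|\le\bar z\,(1+\sqrt{2\ell})/\sqrt n\tag{A.1}$$
with probability at least $1-e^{-\ell}$.

Write $F=Av$ and $h=v/\deg$, so that $|h|\le C$. Apply (A.1) to four functions: $\Phi$, $\Phi\otimes\Phi/\deg$ in the Hilbert–Schmidt norm, $h\Phi$, and $h\Pi_k\Phi$. Work on the event that all four bounds hold.

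The first bound gives $\|\widehat{\deg}-\deg\|_\infty\le C\sqrt{\ell/n}$. Both degree functions are at least $\exp(-4x_{\max}^2)$ on the feature ball. The second bound therefore gives $\|\hat A-A\|\le C\sqrt{\ell/n}$. By Lemma 1, the function $\hat h=\hat v/\widehat{\deg}$ satisfies $\|\hat h-\varsigma h\|_\infty\le C\sqrt{\ell/n}$ on that ball. Finally,
$$\hat F-\varsigma F=P_n[(\hat h-\varsigma h)\Phi]+\varsigma(P_n-P)[h\Phi].\tag{A.2}$$
Both terms have norm at most $C\sqrt{\ell/n}$. By (2) and the fourth bound, their images under $\Pi_k$ have norm at most $C\sqrt{\tau_k\ell/n}$. Q.E.D.

**Proof of Lemma 1.** Weyl's inequality gives $|\hat\rho-\rho|\le\|\hat A-A\|$. Hence $\|(A-\rho)\hat v\|\le2\|\hat A-A\|$. The component of $\hat v$ orthogonal to $v$ thus has norm at most $2\|\hat A-A\|/\lambda$. For the better choice of sign, $\|\hat v-\varsigma v\|$ is at most $\sqrt2$ times that norm. Q.E.D.

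## Appendix B: Proofs of Results in §5.1

The argument of $g$ stays in a bounded interval that does not depend on $d$. Hence $\mathcal R$ and its first two price derivatives are bounded by $C$, and $\partial_p\mathcal R$ is $C$-Lipschitz in $\theta$ for the $\ell_1$-norm. Assumption 1 then gives
$$\frac\mu2(p-p^*)^2\le\mathcal R(p^*)-\mathcal R(p)\le C(p-p^*)^2,\qquad|p^*(\theta,x)-p^*(\theta',x)|\le C\|\theta-\theta'\|_1.\tag{B.1}$$

**Proof of Proposition 2.** Let $\mathbb E_t$ denote expectation given all features and everything before period $t$. Let $Q_t$ be the learner's distribution at the start of that period. Omit $t$ from the customer-level quantities, and put $z_i=q_i(e)-\bar q_i$. Define
$$m_i=\frac{\mathcal R_i(\bar q_i+\sigma)-\mathcal R_i(\bar q_i-\sigma)}{2\sigma},\qquad\bar{\mathcal R}_i=\frac{\mathcal R_i(\bar q_i+\sigma)+\mathcal R_i(\bar q_i-\sigma)}2.$$
Both are bounded by $C$, and
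$$\frac{\xi_ip_iD_i}\sigma=m_i+\frac{\xi_i\bar{\mathcal R}_i}\sigma+\frac{\xi_ip_i\varepsilon_i}\sigma.$$

*An upper bound on the cumulative score.* The coefficient of $\varepsilon_i$ in $\eta S_t(e)$ has size at most $C\eta/\sigma\le Cc_1\delta$. This is at most $\eta_0$ for small $c_1$. Apply (1), and then average over the signs using $\cosh u\le\exp(u^2/2)$. With $y=\eta\sum_im_iz_i$, we obtain
$$\mathbb E_t\exp(\eta S_t(e))\le\exp\Big(y+C\eta^2\sigma^{-2}\|z\|^2-\frac{\eta\mu}4\|z\|^2\Big).$$
We have $|y|\le C\eta\bar n$ and $y^2\le C\eta^2\bar n\|z\|^2$. Choose $c_1$ small enough that $|y|\le1/2$ and the exponent above is at most $y-y^2$. Then
$$\mathbb E_t\exp(\eta S_t(e))\le\exp(y-y^2)\le1+y.$$

Since $\int z_i\,dQ_t=0$, it follows that $\mathbb E_t\int\exp(\eta S_t)\,dQ_t\le1$. Hence
$$V:=\int\exp\Big(\eta\sum_tS_t\Big)dQ_0=\prod_t\int\exp(\eta S_t)\,dQ_t$$
has expectation at most 1. Jensen's inequality gives both $\eta\int\sum_tS_t\,dQ\le\mathrm{KL}(Q\|Q_0)+\log V$ and $\mathbb E\log V\le0$. Thus
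$$\mathbb E\int\sum_tS_t\,dQ\le\mathrm{KL}(Q\|Q_0)/\eta.\tag{B.2}$$

*A lower bound on the cumulative score.* Write $z_i=u_i+w_i$, where $u_i=p_i^*-\bar q_i$ and $w_i=q_i(e)-p_i^*$. We have $\mathcal R_i'(\bar q_i)=\mu_iu_i$ for some $\mu_i\in[\mu,C]$, and $|m_i-\mathcal R_i'(\bar q_i)|\le C\sigma$. The $i$th term of $\mathbb E_tS_t(e)$ is therefore
$$\begin{aligned}m_iz_i-\frac\mu4z_i^2&\ge\mu u_i^2-C\big(|u_iw_i|+\sigma|u_i|+\sigma|w_i|\big)-\frac\mu2(u_i^2+w_i^2)\\&\ge\frac\mu4u_i^2-C(w_i^2+\sigma^2).\end{aligned}$$
Together with (B.2), this bounds $\mathbb E\sum_{\mathcal I}u_{i,t}^2$ by a constant times the bracket in the proposition. By (B.1), the regret at $(i,t)$ is at most $C(u_{i,t}^2+\sigma^2)$. Q.E.D.

**Proof of Theorem 1.** Fix an epoch $n$, and put $r_b=K_1\sqrt{\ell/n_b}$. Let $\mathcal G$ be the event that, for every active $(b,j)$:

- the bounds of Proposition 1 hold, with some sign $\varsigma_{b,j}$;
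- at most $K_2\sqrt{n_b\ell}$ type-$b$ items of the epoch have $|F_{b,j}|\le2r_b$.

This event depends only on features.

By (3), the count in the second condition is binomial with mean at most $C\sqrt{n_b\ell}$. A binomial variable $Y$ satisfies $\mathbb P(Y\ge u)\le\exp(2\mathbb EY-u)$. For large enough $K_2$, the second condition therefore fails with probability at most $e^{-\ell}$ when $n_b\ge\ell$. When $n_b<\ell$ it cannot fail, as there are at most $n_b$ items. Hence $\mathbb P(\mathcal G^c)\le C/(NT)$, and $\mathcal G^c$ contributes at most $C$ to the epoch's total regret.

On $\mathcal G$, the cap in Step 2 never prevents an active score from flagging an item. At an unflagged item we thus have $|\hat F_{b,j}|>r_b$, so $\hat F_{b,j}$ has the sign of $\varsigma_{b,j}F_{b,j}$. By Assumption 2(a), there is a *correct table*. It reads only the active signs, undoes the factors $\varsigma_{b,j}$, and returns a net point nearest to the true parameter. By (B.1), its price error is at most $C/(NT)$ whenever the active signs it receives are correct.

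We now bound the total regret on $\mathcal G$ in four parts.

*Pairs charged $p_{\min}$.* The caps limit their number to $C\sqrt{Nn\ell}+C\sqrt{N\ell}\sqrt{n\ell}\le C\ell\sqrt{Nn}$.

*The pooled learner.* Apply Proposition 2 with $Q$ concentrated on the correct table, so that $\mathrm{KL}(Q\|Q_0)\le C\ell$. The regret is at most $C\ell(N+\sqrt{Nn})$.

*The personal learners.* A customer's true type-2 signs are constant. Use the table that substitutes these signs into the correct table. If $n\ge\ell$, Proposition 2 bounds that customer's regret by $C\sqrt{n\ell}$. If $n<\ell$, the trivial bound $Cn$ gives the same estimate. There are at most $C\sqrt{N\ell}$ such learners, so they contribute at most $C\ell\sqrt{Nn}$.

*The boundary learner.* Define $Q$ as follows. The table is the correct one, and the perturbations of inactive scores keep their prior law. For active $(1,j)$, put $u_j=\varsigma_{1,j}F_{1,j}-\hat F_{1,j}$, so that $\|u_j\|\le2$. Let the $W_{j,\iota}$ be independent normal variables with means $u_{j,\iota}$. Their variance is $T^{-2}$ for $|\iota|<k$, and equals the prior variance otherwise.

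The formula for the divergence between normal laws and Proposition 1 give
$$\begin{aligned}\mathrm{KL}(Q\|Q_0)&\le C\ell+\sum_{j\text{ active}}\Big(M_k\log T+\frac{\|u_j\|^2}2+\frac{\tau_k\|\Pi_ku_j\|^2}{2\zeta_n^2}\Big)\\&\le C\ell\Big(1+M_k+\frac{\tau_k^2}{n\zeta_n^2}\Big).\end{aligned}$$

Under $Q$, an active perturbed score at $x$ is normal with mean $\varsigma_{1,j}F_{1,j}(x)$. By (2), its variance is at most $T^{-2}+\zeta_n^2$. Its sign is therefore wrong with probability at most
$$\epsilon_j(x)=\mathbb P\big(|F_{1,j}(x)|\le(T^{-1}+\zeta_n)|Z|\big),$$
where $Z$ is standard normal. The function $\epsilon_j$ is deterministic, and (3) gives $\int\epsilon_j\,dP_1\le C(T^{-1}+\zeta_n^\kappa)$.

The last term in Proposition 2 is at most $C+CN\sum_t\sum_{j\text{ active}}\epsilon_j(X_{t,1})$, with $t$ ranging over the whole epoch. This upper bound has expectation at most $CN(1+n\zeta_n^\kappa)$. Also, $\sigma^2|\mathcal I|\le C\sqrt{n\ell}$ and $\bar n+\sigma^{-2}\le CN$. The choice of $\zeta_n$ gives
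$$\frac{\tau_k^2}{n\zeta_n^2}=n\zeta_n^\kappa=n\Big(\frac{\tau_k}n\Big)^\nu.$$

Adding the four parts, the expected total regret of the epoch is at most
$$C\ell\big[\sqrt{Nn}+N(1+M_k)+N\tau_k^\nu n^{1-\nu}\big].$$
There are at most $C\log T$ epochs. The first term sums to $O(\sqrt{NT})$. If $\nu<1$, the last sums to $O(N\tau_k^\nu T^{1-\nu})$. If $\nu=1$, it is absorbed by the middle term, since $\tau_k\le\exp(2x_{\max}^2)$. Add $CN$ for period 1 and divide by $NT$. Q.E.D.

## Appendix C: Proofs of Results in §5.2

**Proof of Proposition 3.** Put $\epsilon=m\Lambda\zeta\le c_*$. All $O(\cdot)$ constants in this proof are absolute, and $c_*$ is taken sufficiently small.

*The support.* Take the $r$ vertices of a regular simplex in $\mathbb R^{r-1}$, with one vertex at the origin and squared edge length $(\log2)/k$. Let $z_1,\dots,z_m$ be the points of the $k$-fold product of this vertex set. For $u\in\{-1,0,1\}$, write $(u,j)$ for the point $(u\sqrt{\log2},z_j)$. These points have norm below 2 and lie in dimension $1+k(r-1)\le d_1$. Set $y_j=(0,j)$, and call the other points *outer*.

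The similarity of $(u,j)$ and $(u',j')$ is $2^{-(u-u')^2}G_{jj'}$, where
$$G=G_1^{\otimes k},\qquad G_1=(1-q)I+q\mathbf1\mathbf1^{\mathsf T},\qquad q=2^{-1/k}.$$
The entries of $G$ lie in $[1/2,1]$, and $G\mathbf1=m\bar g\mathbf1$ for some $\bar g\in[1/2,1]$. All other eigenvalues are at most $m\bar g/3$, because $(1-q)/(1-q+qr)\le1/3$ for $r\ge2$. Moreover,
$$G_1^{-1}=\frac1{1-q}\Big(I-\frac q{1-q+qr}\mathbf1\mathbf1^{\mathsf T}\Big),\qquad1-q\ge\frac1{2k}.$$
Thus the absolute row and column sums of $G^{-1}$ are at most $\Lambda$.

*The eigenfunction.* Put $w_0=\zeta^\kappa/m$ and $a=\zeta(G^{-1}\omega-w_0\omega)$, so that $|a_j|\le2\Lambda\zeta$. Define
$$s(\pm1,j)=\pm\frac1{2m}+a_j,\qquad s(0,j)=w_0\zeta\omega_j,\qquad F=\sum_xs(x)\Phi(x).$$
Direct computation gives
$$F(0,j)=\zeta\omega_j,\qquad F(\pm1,j)=\pm\frac{15}{32}\bar g+\frac{17}{16}\zeta\omega_j-\frac9{16}w_0\zeta(G\omega)_j.\tag{C.1}$$
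The last two terms together have size at most $2\zeta$. Hence the weights $w(x)=s(x)/F(x)$ are positive, with
$$w(0,j)=w_0,\qquad w(\pm1,j)=\bar w\,(1+O(\epsilon)),\qquad\bar w=\frac{16}{15\bar gm}.$$
By construction, the operator $B=\sum_xw(x)\,\Phi(x)\otimes\Phi(x)$ satisfies $BF=F$.

*The spectrum.* Let $B_0=\bar w\sum_{x\text{ outer}}\Phi(x)\otimes\Phi(x)$. Then $\|B-B_0\|=O(\epsilon)$. The nonzero eigenvalues of $B_0$ are those of
$$\bar w\begin{pmatrix}1&1/16\\1/16&1\end{pmatrix}\otimes G.$$
They are $17/15$, then $1$, and then numbers no larger than $17/45$. By Weyl's inequality, $B$ has top eigenvalue $\varrho=17/15+O(\epsilon)$. Its second eigenvalue is exactly $1$, with eigenvector $F$, and the others are at most $17/45+O(\epsilon)$.

The top eigenvector of $B_0$ is proportional to $\frac1{2m}\sum_{x\text{ outer}}\Phi(x)$. This vector has norm at most 1 and takes a value of at least $1/4$ at every support point. By Lemma 1, the top unit eigenvector $U$ of $B$ can therefore be oriented so that $1/5\le U(x)\le1$ on the support.

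*The law.* Define
$$P_\omega(x)=\frac{w(x)U(x)}Z,\qquad Z=\sum_xw(x)U(x).$$
Since $\sum_xw(x)\in[2,5]$, we have $Z\in[2/5,5]$. This proves (c).

The degree function of $P_\omega$ is $(BU)(x)/Z=\varrho U(x)/Z$. Thus $P_\omega(x)/\deg(x)=w(x)/\varrho$, and the operator of §3 is exactly
$$A=B/\varrho.$$
Its eigenvalues are $1$, then $15/17+O(\epsilon)$, and then numbers no larger than $1/3+O(\epsilon)$. Both gaps around the second eigenvalue exceed $1/10$.

The second eigenfunction is $f_\omega=F/(\|F\|\sqrt{\rho_2\deg})$, so (C.1) proves (b). Since $\|F\|\le\sum_x|s(x)|\le2$ and $\rho_2\deg\le1$, we have $|f_\omega|\ge\zeta/2$ at each $y_j$. Likewise, $|f_\omega|>1/10$ at the outer points. Hence $P_\omega(|f_\omega|\le z)$ is zero for $z<\zeta/2$. For $\zeta/2\le z<1/10$, it is at most $3\zeta^\kappa\le(10z)^\kappa$. For larger $z$ the margin condition is trivial. This proves (a).

*Neighboring laws.* Let $\omega'$ differ from $\omega$ in one coordinate, and mark its quantities with primes. The column-sum bound and (C.1) give
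$$\|a-a'\|_1\le4\Lambda\zeta,\qquad\sum_j|F(\pm1,j)-F'(\pm1,j)|\le4\zeta.$$
At outer points, $|F|,|F'|\ge1/5$ and $|s'|\le1$. At the points $y_j$, the weights $w$ and $w'$ agree. Therefore $\|w-w'\|_1=O(\Lambda\zeta)$, and so $\|B-B'\|=O(\Lambda\zeta)$.

Lemma 1 now gives $\|U-U'\|=O(\Lambda\zeta)$. The sign in that lemma is positive because both vectors are at least $1/5$ on the support. It follows that $|Z-Z'|=O(\Lambda\zeta)$, and hence
$$|P_\omega(x)-P_{\omega'}(x)|=O\big(|w(x)-w'(x)|+\Lambda\zeta\,P_{\omega'}(x)\big).$$
The weights differ only at outer points, where $1/P_{\omega'}(x)=O(m)$. Consequently,
$$\mathrm{KL}(P_\omega\|P_{\omega'})\le\sum_x\frac{(P_\omega(x)-P_{\omega'}(x))^2}{P_{\omega'}(x)}=O\big(m\|w-w'\|_1^2+\Lambda^2\zeta^2\big)=O(m\Lambda^2\zeta^2).$$
This proves (d). Q.E.D.

**Verification of Remark 2.** Spread each atom uniformly over a ball of a common small radius. If the balls are disjoint, their masses and the divergences are unchanged. As the radius tends to zero, $A$ converges in operator norm and the degree function converges uniformly.

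By Weyl's inequality and Lemma 1, a small enough radius preserves the gaps and signs for all the finitely many $\omega$. It also gives $|f_\omega|\ge\zeta/3$ near each $y_j$ and $|f_\omega|>1/10$ near the outer points. The margin condition still holds, since $3\zeta^\kappa\le(10\zeta/3)^\kappa$. The proofs below then apply with balls in place of atoms.

**Proof of Theorem 2.** Let the shocks be independent $N(0,\sigma_0^2)$ variables. Fix an interior point $(\gamma_0,\beta_0)$ of $\Theta_0$, and let $p_0$ be the optimal price for $\theta^0=(\gamma_0,\beta_0,0)$. For a small constant $h_0$ and $0<h\le h_0$, put
$$\theta^h=(\gamma_0-hp_0,\ \beta_0+h,\ 0)\in\Theta.$$
Mean consumption at price $p$ differs between $\theta^0$ and $\theta^h$ by at most $Ch|p-p_0|$. Also, $\partial_p\mathcal R(p_0;\theta^h)=hp_0g'(\gamma_0+\beta_0p_0)$. Hence the optimal price $p_h$ satisfies $|p_h-p_0|\ge ch$.

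If two laws of a random price $p$ are at total variation distance $\mathrm{TV}$, then
$$\mathbb E(p-p_0)^2+\mathbb E'(p-p_h)^2\ge\tfrac12(p_h-p_0)^2(1-\mathrm{TV}).\tag{C.2}$$
By (B.1), squared price errors bound regret from below, up to a constant. It suffices to prove each of the three terms separately.

*The first two terms.* Use one cluster, with parameter $\theta^0$ or $\theta^h$, and write $\Delta_0,\Delta_h$ for the two average regrets. First-period prices have the same law in both cases. Taking $h=h_0$ in (C.2) gives $\Delta^*\ge c/T$.

Now take $h=h_0(NT)^{-1/4}$. By the chain rule, the divergence between the two laws of the full history is at most
$$Ch^2\sum_{i,t}\mathbb E_0(p_{i,t}-p_0)^2\le C\sqrt{NT}\,\Delta_0.$$
If the right side exceeds $1/2$, then $\Delta_0\ge c/\sqrt{NT}$. Otherwise Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (C.2) gives $\Delta_0+\Delta_h\ge c/\sqrt{NT}$.

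*The third term.* Let
$$\bar m=\min\{(d_1/k)^k,\ T(\Lambda T)^{-\nu}\},\qquad\Lambda=(4k)^k.$$
Since $\nu\le1$, it suffices to prove $\Delta^*\ge c\,2^{-k}\bar m/T$. If $\bar m<1$, this follows from the bound $c/T$. Otherwise take $r=\lfloor\bar m^{1/k}\rfloor$ and $m=r^k$. Then $kr\le d_1$ and $2^{-k}\bar m\le m\le\bar m\le T$.

Put $\zeta=c_0(m/T)^{1/\kappa}$ for a small absolute constant $c_0$. The identity $\nu(1+2/\kappa)=2$ gives
$$Tm\Lambda^2\zeta^2=c_0^2(\Lambda T)^2(m/T)^{1+2/\kappa}\le c_0^2.$$
Since $m\le T$, this also gives $m\Lambda\zeta\le c_0$. Proposition 3 therefore applies.

Let $P_1=P_\omega$, let $(1,2)$ be the only active pair, and fix any $P_2,P_3$. Assign $\theta^0$ to $\{f_\omega<0\}$ and $\theta^{h_0}$ to $\{f_\omega>0\}$.

Fix $(i,t)$ and $j$, and let $\omega,\omega'$ differ only in coordinate $j$. Condition on $X_{t,1}=y_j$. The price $p_{i,t}$ is obtained from the earlier type-1 features and their true labels by a randomization that does not depend on $\omega$. This remains true if the seller knows the two parameter vectors.

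The two labelings agree except at $y_j$. By Pinsker's inequality and a union bound, the two conditional laws of $p_{i,t}$ satisfy
$$\mathrm{TV}\le\sqrt{\tfrac12T\,\mathrm{KL}(P_\omega\|P_{\omega'})}+TP_\omega(y_j)\le c_0\sqrt{C_*/2}+3c_0\le\tfrac12.$$
By (C.2), the two conditional expected regrets sum to at least $c$. Multiply by the lower bound $\zeta^\kappa/(25m)$ on the probability of $y_j$, average over $\omega$, and sum over $j$. The expected regret at $(i,t)$, averaged over $\omega$, is at least $c\zeta^\kappa$. This holds for every $(i,t)$, so $\Delta^*\ge cm/T$. Q.E.D.

**Proof of Proposition 4.** Let $n=N\wedge T$. Use Proposition 3 with $k=r=1$ and $\zeta=c_0/\sqrt n$, which needs only one dimension. Assign its two laws to type 1 if $T\le N$, and to type 2 otherwise. Use the parameters $\theta^0,\theta^{h_0}$ as above.

There are $n$ observations of the chosen type. Condition on the one belonging to $(i,t)$ being $y_1$. The two laws of the remaining features have divergence at most $16C_*c_0^2\le1/2$. By Pinsker's inequality, (C.2), and Proposition 3(c), the expected regrets at $(i,t)$ in the two instances sum to at least $c\zeta^\kappa$. Average over $(i,t)$. Q.E.D.

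## Appendix D: Proofs of Results in §5.3 and §6

**Proof of Theorem 3.** (a) Use $k=0$ in Theorem 1, noting that $\log T/T\le CT^{-\nu}$ for $\nu<1$. Use $k=\lceil1/\epsilon\rceil$ in Theorem 2, noting that $(d_1/k)^k/T\ge k^{-k}$.

(b) If $\nu=1$, use $k=0$ in Theorem 1 and the first two terms of Theorem 2. Suppose now that $\nu<1$. For a constant $u>0$, let $k=\lceil u\log T/\log\log T\rceil$. Then $8^k=T^{o(1)}$, and both $\tau_k$ and $k^{-k}$ are $T^{-u+o(1)}$. For finite $a$,
$$M_k\le\big[e(1+d_1/k)\big]^k=T^{u(a-1)_++o(1)},\qquad(d_1/k)^k=T^{u(a-1)+o(1)}.$$

- If $a\le1$, take $u=1/2$. Then $(1+u)\nu\ge1$, so Theorem 1 matches the first two terms of Theorem 2.
- If $1<a<\infty$, take $u=(1-\nu)/(a-1+\nu)$. Then $1-u(a-1)=(1+u)\nu=\chi$, so the two theorems match.
- If $a=\infty$, use $k=0$ for the upper bound. For every fixed $u>0$, the third term of Theorem 2 is $T^{-(1+u)\nu+o(1)}$. Let $u$ tend to zero.

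Q.E.D.

**Proof of Theorem 4.** Omit $b$. Let $H_j=\rho_j^3\int\Phi\,dP\in\mathcal H$, so that $H_j(x)=\rho_j^3\deg(x)$. For active $j$, this function is bounded below by a positive constant. The new score
$$F_j-\vartheta\sqrt{H_j}=\sqrt{H_j}\,(f_j-\vartheta)$$
has the required sign and satisfies (3).

Put $\hat H_j=\hat\rho_j^3P_n\Phi$. Apply the decomposition (A.2) with $h\equiv\rho_j^3$, $\hat h\equiv\hat\rho_j^3$, and positive sign. Weyl's inequality and one more use of (A.1), for $\Pi_k\Phi$, show that both bounds of Proposition 1 also hold for $\hat H_j-H_j$, with a larger constant.

Modify the policy as follows. Replace each estimated score by the two scores $\pm\hat F_j-\vartheta\sqrt{(\hat H_j)_+}$, and let the tables read both signs. In the boundary learner, perturb $\hat F_j$ and $\hat H_j$ independently, each with the prior of Step 3(c).

In the analysis, treat the score with sign $\varsigma$ as active. Center the perturbed vectors at $\varsigma F_j$ and $H_j$ under $Q$. For $H>0$ and any real $y$,
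$$|\sqrt{y_+}-\sqrt H|\le|y-H|/\sqrt H.$$
Hence the active estimated score has uniform error at most $C\sqrt{\ell/n_b}$. Under $Q$, its perturbed version has error at most $C(T^{-1}+\zeta_n)(|Z|+|Z'|)$ at each point, with $Z,Z'$ standard normal. The bounds on $\mathrm{KL}(Q\|Q_0)$, on the logarithm of the number of tables, and on the number of flags change only by constant factors.

These are all the properties of the scores used in the proof of Theorem 1. That proof therefore applies after enlarging $K_1$ and $K_2$. Q.E.D.
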